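\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill $\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\f}{\mathfrak}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\SLt}{\widetilde{\mathrm{SL}}(2,\R)}

\begin{document}
\title{Open reachable and controllable sets of discrete-time linear systems on Lie groups}
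\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The controllability criteria of Ayala, Cavalheiro, Cossich and Santana for discrete-time linear systems on a Lie group $G$ assume that the reachable set $\cR$ and the controllable set $\cC$ of the identity are both open. In continuous time each of these conditions implies the other, and the same has been asserted in discrete time. We disprove this by a $C^\infty$ system on $\SLt\times\R$. We then determine all connected Lie groups on which the two conditions are equivalent, for systems that depend continuously on a control with compact convex range. Let $R$ be the radical of $G$. The equivalence fails for some system if, and only if, the minimal parabolic subgroups of $G/R$ have infinitely many components and, in addition, $G/R$ has real rank at least two or $G$ has a contracting affine action. In particular, one openness hypothesis suffices on solvable groups and on groups with finite semisimple center, whatever the automorphism of the system.
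\end{abstract}

\section{Introduction}

Consider the system $x_{k+1}=Ax_k+Bu_k$ on $\R^d$, with $A$ invertible and controls in a neighborhood of the origin. Kalman's rank condition holds exactly when the set $\cR$ of points reachable from the origin is open, and also exactly when the set $\cC$ of points that can be steered to the origin is open.

For continuous-time linear systems on Lie groups, openness of the reachable set takes the place of the rank condition. It is the hypothesis of the controllability theorems of Da Silva \cite{DS} for solvable groups and of Ayala and Da Silva \cite{AD1} for groups with finite semisimple center. It implies that a neighborhood of the identity is reached in bounded time, and hence that the controllable set is open too (see Ayala, Da Silva and Zsigmond \cite{ADZ}).

Colonius, Cossich and Santana \cite{CoCS} defined discrete-time linear systems on a connected Lie group $G$. They have the form
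\begin{equation}\label{sys}
g_{k+1}=b(u_k)\,f_0(g_k),\qquad u_k\in U,
\end{equation}
where $f_0$ is an automorphism of $G$ and $b:U\to G$ satisfies $b(0)=e$. \emph{In this paper $U\subset\R^m$ is a compact convex neighborhood of $0$ and $b$ is continuous.} Ayala, Cavalheiro, Cossich and Santana \cite{ACCS} study (\ref{sys}) on solvable groups, with $df_0$ a product of exponentials of derivations. Their main theorem gives controllability when $\cR$ and $\cC$ are both open and the eigenvalues of $df_0$ have modulus one. They obtain the converse on simply connected nilpotent groups.

Later papers use a single openness hypothesis. Cavalheiro, Cossich and Santana \cite[proof of Proposition 15]{CaCS}, who treat groups with finite semisimple center, use without proof that $e\in\Int\cR$ implies $e\in\Int\cR_k$ for some $k$. Here $\cR_k$ is the set reached in $k$ steps. Cavalheiro, Santana and Viscovini \cite[Remark 3.3]{CSV} state that $\cR$ is open if and only if $\cC$ is open, for smooth systems with convex control range on any connected Lie group. The difficulty is the same in both places. Baire's theorem gives interior points of some $\cR_k$, but it does not make $e$ one of them.

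Our purpose is to find exactly how far the second openness hypothesis of \cite{ACCS} can be removed. Let $R$ be the radical of $G$. We prove (Theorem \ref{main}) that $G$ carries a system (\ref{sys}) with exactly one of $\cR$, $\cC$ open if, and only if, both of the following hold:
\begin{itemize}
\item the minimal parabolic subgroups of $G/R$ have infinitely many connected components;
\item $G/R$ has real rank at least two, or $G$ has a contracting affine action (Definition \ref{def}).
\end{itemize}
Thus the two hypotheses are equivalent on solvable groups and on groups with finite semisimple center, for every $f_0$, and the step used in \cite{CaCS} is valid (Theorem \ref{positive}). On the other hand, the general statement of \cite{CSV} fails for $C^\infty$ systems on $\SLt\times\R$ and on the simple group $\widetilde{\mathrm{Sp}}(4,\R)$, where the tilde denotes the universal cover. There is no counterexample in dimension less than four, none with $b$ analytic, and none in which all eigenvalues of $df_0$ have modulus one.

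The counterexamples come from the recursion $y_{k+1}=y_k/10+v_k$, where $v_k=0$ or $1\le|v_k|\le8$. It reaches a neighborhood of $0$ from $0$, but it never takes a small nonzero point to $0$. A continuous input on a convex range must also take the missing values $0<|v|<1$. We let it take them only together with a full turn in $\SLt$, which no later control can undo. That turns in this group can be irreversible is a classical observation about its subsemigroups (see Hilgert and Hofmann \cite{HH}). For the positive results, we attach a Lie subgroup to the closed trajectories through $e$, and show that every input with value in this subgroup can be undone.

Section \ref{sec2} collects the Lie-theoretic and topological tools. Section \ref{sec3} proves the positive results. Section \ref{sec4} constructs the counterexamples and completes the classification.

\section{Preliminaries}\label{sec2}

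We write $\phi=f_0$, and use the same letter for the automorphisms induced on subgroups and quotients. A subgroup or subalgebra is called \emph{invariant} if $\phi$, or $d\phi$, maps it onto itself. Lie subgroups need not be closed, and they carry their own Lie topology.

\subsection{Decompositions and parabolic subgroups}

For an invariant subalgebra $\f h$, let $\f h^+,\f h^0,\f h^-$ be the sums of the real generalized eigenspaces of $d\phi$ for the eigenvalues of modulus $>1$, $=1$ and $<1$. Put $\f h^{+,0}=\f h^+\oplus\f h^0$. These are subalgebras, and they are respected by equivariant surjections. The corresponding connected subgroups are denoted by capital letters. By \cite[Proposition 3]{ACCS}, an invariant connected solvable Lie subgroup $N$ satisfies
\begin{equation}\label{dec}
N=N^-N^{+,0}.
\end{equation}

Let $R$ be the radical of $G$ and $\f r$ its Lie algebra. Bars denote images in $\bar G=G/R$ or $\bar{\f g}=\f g/\f r$. A \emph{parabolic subalgebra} $\f p$ of $\f g$ is the preimage of a parabolic subalgebra of $\bar{\f g}$, possibly $\bar{\f g}$ itself. Its normalizer $P$ is a \emph{parabolic subgroup}, and the identity component $P_0$ has Lie algebra $\f p$. We refer to \cite{Knapp} for the structure theory.

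\begin{definition}\label{def}
\begin{itemize}
\item[]
\item[1)] $G$ has \textbf{almost connected parabolics} if $P/P_0$ is finite for a minimal parabolic subgroup $P$.
\item[2)] A \textbf{contracting affine action} of $G$ is an action $\rho$ by affine maps on a finite-dimensional real vector space $V\neq0$ with two properties. First, $\rho(G)$ contains all translations. Second, there are an automorphism $\psi$ of $G$ inducing the identity on $\bar G$, and a map $A\in \mathrm{GL}(V)$ with all eigenvalues of modulus $<1$, such that $\rho(\psi(g))=A\rho(g)A^{-1}$ for all $g$.
\end{itemize}
\end{definition}

Since $G/P$ is compact, $P/P_0$ is finite exactly when $G/P_0$ is compact. So under condition 1) every parabolic subgroup has finitely many components. Condition 1) holds whenever $\bar G$ has finite center, and thus for solvable groups and for groups with finite semisimple center. Every product $G\times\R$ has a contracting affine action, given by the translations of the second factor.

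\begin{lemma}\label{triple}
There are an invariant parabolic subalgebra $\f p\subset\f g$ and elements $X,H,Y\in\bar{\f g}^0$, which are all zero or form a standard $\f{sl}_2$-triple, such that:
\begin{itemize}
\item[1)] $d\phi$ acts on the span of $X,H,Y$ as $e^{\ad X}$;
\item[2)] $X,H\in\bar{\f p}$, and the subalgebra generated by $\bar{\f p}$ and $Y$ is $\bar{\f g}^{+,0}$;
\item[3)] $\f p^0$ has an invariant solvable ideal $\f h$ such that $d\phi$ preserves a norm on $\f p^0/\f h$.
\end{itemize}
\end{lemma}

\begin{proof}
In the algebraic group $\mathrm{Aut}(\bar{\f g})$, the real Jordan decomposition writes $d\phi$ as a commuting product $\epsilon\, e^{\ad D}e^{\ad X}$. Here $\epsilon$ is semisimple with eigenvalues of modulus one, $\ad D$ is diagonalizable over $\R$, and $\ad X$ is nilpotent. The spaces $\bar{\f g}^+,\bar{\f g}^0,\bar{\f g}^-$ correspond to the positive, zero and negative eigenvalues of $\ad D$.

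The fixed algebra of the semisimple automorphism $\epsilon\,e^{\ad D}$ is reductive in $\bar{\f g}$ and contains $X$. If $X\ne0$, the Jacobson--Morozov theorem gives a triple $X,H,Y$ in this algebra. Otherwise put $H=Y=0$. This proves 1).

Grade $\bar{\f g}^0$ by the eigenvalues of $\ad H$ and set $\bar{\f p}=\bar{\f g}^+\oplus\bar{\f g}^0_{\ge0}$. This subalgebra is invariant. It is parabolic, being the sum of the nonnegative eigenspaces of $\ad(D+tH)$ for small $t>0$. It contains the highest weight vectors of the $\f{sl}_2$-module $\bar{\f g}^0$, which gives 2). For 3), let $\f h$ be the preimage of $\bar{\f g}^0_{>0}$ in $\f g^0$. On $\f p^0/\f h\cong\bar{\f g}^0_0$ the map $d\phi$ acts as $\epsilon$.
\end{proof}

\subsection{Products of path-connected sets}

By Yamabe's theorem \cite{Yam}, a path-connected subgroup of $G$ is a connected Lie subgroup. Such a subgroup $K$ meets a flat chart of its coset foliation in countably many plaques. This has three standard consequences.
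\begin{itemize}
\item[(F1)] A continuous map from a convex set to $G$ with values in $K$ is continuous into $K$.
\item[(F2)] If a path $\gamma:[0,1]\to G$ lies in $K$ for $t<1$, then $\gamma(1)\in K$.
\item[(F3)] If $\exp(tZ)\in K$ for uncountably many $t$, then $Z\in\f k$.
\end{itemize}

The next lemma replaces the usual rank argument, since $b$ is only continuous. For $\R^d$ a result of this kind is due to Banakh, Jab\l o\'nska and Jab\l o\'nski \cite{BJJ}. The use of a minimal carrier in the proof goes back to Bing and Borsuk \cite{BB}.

\begin{lemma}\label{product}
Let $K$ be a connected Lie group of dimension $d\ge1$. Let $Q_1,\dots,Q_d\subset K$ be compact path-connected sets, each containing $e$ and generating $K$. Then $Q_1\cdots Q_d$ has nonempty interior.
\end{lemma}

\begin{proof}
We use covering dimension and integral \v Cech cohomology. A nonempty compact set $M\subset K$ has interior points if and only if $\dim M=d$. Moreover, $\dim M$ is the largest $r$ such that $\check H^r(M,A)\ne0$ for some closed $A\subset M$ (see \cite[Chapters IV and VIII]{HW}). So it suffices to show that, if $Q$ is one of the $Q_i$ and $\dim MQ=\dim M=r$, then $r=d$.

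Choose $0\neq\theta\in\check H^r(M,A)$. By continuity of \v Cech cohomology and Zorn's lemma, there is a minimal closed set $E$ with $A\subset E\subset M$ such that the restriction $\theta_E\in\check H^r(E,A)$ is nonzero. In particular $E\neq A$. For a path $q:[0,1]\to Q$, put $g_t=q(t)q(0)^{-1}$. We claim that
\begin{equation}\label{carrier}
E\setminus\textstyle\bigcup_tAg_t\ \subset\ Eg_1 .
\end{equation}
Otherwise, some open set $O$ meets $E$ and misses both $\bigcup_tAg_t$ and $Eg_1$. By minimality, $\theta_E$ comes from $\check H^r(E,E\setminus O)$. The compact set $M'=MQq(0)^{-1}$ has dimension $r$, so $\check H^{r+1}(M',E\cup(M'\setminus O))=0$. By exactness and excision, the restriction
\[
\check H^r(M',M'\setminus O)\longrightarrow\check H^r(E,E\setminus O)
\]
is onto. Hence $\theta_E$ is a pullback under the inclusion $(E,A)\to(M',M'\setminus O)$. The maps $x\mapsto xg_t$ deform this inclusion, through maps of pairs, to a map into $M'\setminus O$. So $\theta_E=0$, a contradiction.

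Let $\f l$ be the set of left-invariant vector fields whose local flow on $K\setminus A$ preserves $E\setminus A$. Since $E$ is closed, the Trotter product and commutator formulas show that $\f l$ is a subalgebra. Let $L$ be its connected subgroup.

Call a sequence $h_i\to e$ \emph{tangent} if, for each compact $C\subset K\setminus A$, we have $(E\cap C)h_i^{\pm1}\subset E$ for all large $i$. Termwise products of tangent sequences are tangent. The sequence $\exp Z_i$ is tangent if $Z_i\to0$ in $\f l$. Conversely, suppose that $\exp Z_i$ is tangent, $0\ne Z_i\to0$ and $Z_i/|Z_i|\to Z$. Iterating $\exp(\pm Z_i)$ about $t/|Z_i|$ times and passing to the limit shows that $Z\in\f l$.

Now fix a path $q$ in $Q$, and suppose that $h_i=q(t_i)q(s_i)^{-1}\notin L$ with $t_i-s_i\to0$. By (\ref{carrier}), applied to the subpaths and their reverses, $h_i$ is tangent. Write $h_i=\exp Z_i'\exp Z_i$, with $Z_i'\to0$ in $\f l$ and $0\neq Z_i\to0$ in a fixed complement of $\f l$. Then $\exp Z_i$ is tangent, so a unit vector of the complement lies in $\f l$, which is absurd.

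Subdividing paths from $e$ therefore gives $Q\subset L$, so $L=K$. Then $E\setminus A$ is open and $r=d$.
\end{proof}

\subsection{Linear systems and semigroups}

For a word $w=(u_1,\dots,u_k)\in U^k$, of length $|w|=k$, put
\[
F(w)=b(u_1)\,\phi(b(u_2))\cdots\phi^{k-1}(b(u_k)).
\]
The controls $u_k,\dots,u_1$, applied in this order, take $g$ to $F(w)\phi^k(g)$. Hence
\begin{equation}\label{RC}
F(ww')=F(w)\phi^{|w|}(F(w')),\qquad \cR_k=F(U^k),\qquad \cC_k=\phi^{-k}(\cR_k^{-1}),
\end{equation}
and $\cR=\bigcup_k\cR_k$, $\cC=\bigcup_k\cC_k$. The reversed system, with automorphism $\phi^{-1}$ and input $\phi^{-1}(b(u)^{-1})$, exchanges $\cR_k$ and $\cC_k$. Each of $\cR$ and $\cC$ is open as soon as it is a neighborhood of $e$ (see \cite[Proposition 12 and Lemma 14]{ACCS}).

To pass to subgroups and quotients we use semigroups. Let $a$ be the generator of $\Z$ in $G\rtimes\Z$, so that $aga^{-1}=\phi(g)$. A \emph{control semigroup} on $G$ is a subsemigroup $S\subset\bigcup_{k\ge1}Ga^k$ containing $a$. We associate with it the sets
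\[
\cR=\{g:\ ga^k\in S\text{ for some }k\},\qquad
\cC=\{g:\ a^kg^{-1}\in S\text{ for some }k\},\qquad
\cI=\bigcap_{k\in\Z}\phi^k(\cR).
\]
The semigroup of the system (\ref{sys}) consists of the elements $F(w)a^{|w|}$, and it gives back the previous $\cR$ and $\cC$. The set $\cI$ is the discrete-time version of a semigroup studied in \cite{AD2}. We call $s\in S$ \emph{recurrent} if $SsS$ contains a power of $a$. If $Ss$ or $SsS$ contains a recurrent element, then $s$ is recurrent.

\begin{lemma}\label{basic}
For a control semigroup $S$ the following hold.
\begin{itemize}
\item[1)] $\phi(\cR)\subset\cR$ and $\phi^{-1}(\cC)\subset\cC$.
\item[2)] $\cR\,\cI\subset\cR$, and $\cI$ is a semigroup.
\item[3)] If $s=xya^k\in S$ with $x\in\cC$ and $y^{-1}\in\cI$, then $s$ is recurrent.
\item[4)] If a power of $a$ lies in $\Int S$, then $\cR$ and $\cC$ are neighborhoods of $e$, and $G^-\subset\cC$.
\end{itemize}
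\end{lemma}

\begin{proof}
For 1), multiply by $a$ on the left or on the right. For 2), use $ga^k\cdot\phi^{-k}(y)a^l=gya^{k+l}$. For 3), choose $a^lx^{-1}\in S$ and $\phi^{-k}(y^{-1})a^j\in S$. Multiplying $s$ by them on the left and on the right gives $a^{l+k+j}$. In 4) the first assertion is clear. If $x\in G^-$, then $\phi^k(x)\to e$, so $x\in\cC$ by 1).
\end{proof}

The next lemma develops an idea of \cite{DS}. It contains \cite[Theorem 22]{ACCS}, with no restriction on the automorphism.

\begin{lemma}\label{core}
Let $S$ be a control semigroup for which $\cR$ is a neighborhood of $e$, and let $\f p$ be as in Lemma \ref{triple}. Then:
\begin{itemize}
\item[1)] $N^{+,0}\subset\cI$ for every invariant connected solvable Lie subgroup $N$;
\item[2)] $P^{+,0}\subset\cI$;
\item[3)] if $g\in P_0$, then $\phi^k(g)\in\cR$ for all large $k$.
\end{itemize}
\end{lemma}

\begin{proof}
If $g\in G^+$, then $\phi^{-k}(g)\to e$. So $G^+\subset\cI$ by Lemma \ref{basic}.

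Next, let $L\subset L'$ be invariant connected Lie subgroups with $L$ normal in $L'$. Suppose that $L\subset\cI$ and that $d\phi$ preserves a norm on $\f l'/\f l$. For small $Z\in\f l'$ and every $k\in\Z$, we have $d\phi^kZ\in Z_k+\f l$ with $Z_k\in\f l'$ uniformly small. Hence
\[
\phi^k(\exp Z)\in\exp(Z_k)L\subset\cR\,\cI\subset\cR .
\]
So the semigroup $\cI$ contains a neighborhood of $e$ in $L'$, and therefore contains $L'$.

For 1), refine the derived series of $\f n^0$ to an invariant series whose quotients are irreducible under $d\phi$. On each quotient $d\phi$ is $\pm1$ or conjugate to a plane rotation. The previous paragraph gives $N^0\subset\cI$, and $N^+\subset G^+\subset\cI$. Item 2) follows in the same way from 1) and item 3) of Lemma \ref{triple}.

Finally, $\f p=\f r+\f p^{+,0}$ and $\f r^{+,0}\subset\f p^{+,0}$. By (\ref{dec}) we get $P_0=R^-P^{+,0}$. Write $g=xy$ accordingly. For large $k$ we have $\phi^k(x)\in\cR$, so $\phi^k(g)\in\cR\,\cI\subset\cR$.
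\end{proof}

\section{Openness on groups with almost connected parabolics}\label{sec3}

\subsection{General results}

We begin with recurrence on semisimple groups. The first half of the proof plays the role of San Martin's lemma on nilpotent elements in the interior of a semigroup \cite[Lemma 4.1]{SM}.

\begin{proposition}\label{semisimple}
Let $G$ be semisimple with trivial center, and let $S$ be a control semigroup on $G$ with $a^n\in\Int S$ for some $n$. Then every element of $S$ is recurrent.
\end{proposition}

\begin{proof}
We first show that $G^{+,0}\subset\cI$. If $X=0$ in Lemma \ref{triple}, this is item 2) of Lemma \ref{core}. Otherwise, let $L$ be the connected subgroup whose Lie algebra is spanned by $X,H,Y$. As $G$ is linear, $L$ is $\mathrm{SL}(2,\R)$ or $\mathrm{PSL}(2,\R)$. The subgroup $B=\exp(\R H)\exp(\R X)$ lies in $\cI$, so $\cR\cap L$ is the preimage of a subset $O$ of the circle $L/B$.

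On this circle $\phi$ acts as $\exp X$. It has one or two fixed points, one of which is the base point, and it moves all other points in the same direction. For some open neighborhood $W$ of $e$ we have $W\phi^n(\cR)\subset\cR$, whence $\phi^n(\overline O)\subset\Int O$. So every fixed point in $\overline O$ is interior to $O$. Since $\phi(O)\subset O$, the whole arc leaving such a fixed point lies in $O$, and the next fixed point lies in $\overline O$. Starting from the base point, we obtain $O=L/B$. Thus the invariant subgroup $L$ lies in $\cI$. Together with $P^{+,0}$ it generates $G^{+,0}$.

Let $Q$ be the parabolic subgroup with identity component $Q_0=G^{+,0}$. The group $Q/Q_0$ is finite, and $G^-Q$ is dense in $G$ by the Bruhat decomposition. Given $s\in S$, the set $Ss$ has interior points. It therefore contains an element $xya^k$ with $x\in G^-\subset\cC$ and $y\in Q$. Multiplying on the left by some $a^lx^{-1}\in S$, we obtain $s'\in Ss\cap(Q\rtimes\Z)$. Since $Q_0\rtimes\Z$ has finite index in $Q\rtimes\Z$, it contains a positive power of $s'$. This power lies in $Ss$ and is recurrent by item 3) of Lemma \ref{basic}.
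\end{proof}

We return to the system (\ref{sys}) on an arbitrary connected Lie group, and let $S$ be its semigroup. A \emph{loop} is a word $w$ with $F(w)=e$. For an invariant connected Lie subgroup $K$, the set $S_K=S\cap(K\rtimes\Z)$ is a control semigroup on $K$, with reachable set $\cR\cap K$.

\begin{proposition}\label{loop}
Suppose that $\cR$ is open. There is an invariant connected Lie subgroup $K$ with the following properties.
\begin{itemize}
\item[1)] If $w$ is a loop, then $F(v)\in K$ for all $v\in U^{|w|}$ near $w$.
\item[2)] Some $\cR_k$ contains a neighborhood of $e$ in $K$.
\item[3)] If $\exp(tZ)\in\cI$ for all $t\ge0$, then $Z\in\f k$. In particular, $\f p^{+,0}\subset\f k$.
\item[4)] If every element of $S_K$ is recurrent in $S_K$, then $K=G$.
\end{itemize}
\end{proposition}

\begin{proof}
1) Let $w$ be a loop and $O$ a compact convex neighborhood of $w$ in $U^{|w|}$. By Yamabe's theorem, $F(O)$ generates a connected Lie subgroup. For dimension reasons this subgroup is the same for all small $O$. Call it $K_w$.

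If $w,w'$ are loops, then so is $ww'$, and (\ref{RC}) shows that $K_{ww'}$ contains $K_w$ and $\phi^{|w|}(K_{w'})$. Choose a loop $w_0$, of length $n$, for which $K=K_{w_0}$ has maximal dimension $d$. Then $K_{w_0w'}=K$, so $\phi^n(K_{w'})\subset K$ for every loop $w'$. Taking $w'=w_0$ and $w'=0w_0$ gives $\phi^n(K)=\phi^{n+1}(K)=K$. Thus $K$ is invariant and contains every $K_{w'}$.

2) We may assume $d\ge1$. Let $Q=F(O)$ for a small compact convex neighborhood $O$ of $w_0$. By (F1) and Lemma \ref{product}, the set
\[
E=Q\,\phi^n(Q)\cdots\phi^{(d-1)n}(Q)\subset\cR_{dn}
\]
has an interior point $g$ relative to $K$. If $O$ is small enough, then $\phi^{-dn}(E^{-1})$ lies in the open set $\cR$. So $\phi^{-dn}(g^{-1})\in\cR_l$ for some $l$, and $Eg^{-1}\subset\cR_{dn+l}$.

3) Suppose that $F(w)^{-1}\in\cI$. Then $ww'$ is a loop for some word $w'$. By 1), we have $F(v)F(w)^{-1}=F(vw')\in K$ for $v$ near $w$. Every subset of $U^k$ is Lindel\"of, so $\cR\cap\cI^{-1}$ is covered by countably many cosets $Kg$. This set contains $\exp(-tZ)$ for all small $t>0$, and (F3) gives $Z\in\f k$. The last assertion follows from Lemma \ref{core}.

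4) Suppose that $b(u)\in K$. By hypothesis, $s_1b(u)a\,s_2=a^k$ for some $s_1,s_2\in S_K$. This is a loop containing the letter $u$. By 1), we have $s_1b(v)a\,s_2\in Ka^k$ for $v$ near $u$, so $b(v)\in K$. Thus $b^{-1}(K)$ is open in $U$. Applying (F2) along the segments from $0$ gives $b(U)\subset K$. Hence the open set $\cR$ lies in $K$, and $K=G$.
\end{proof}

\begin{proposition}\label{full}
Suppose that $\cR$ is open. Let $K$ be as in Proposition \ref{loop}, and let $N$ be its radical. If $G$ has almost connected parabolics, or if $K/N$ has finite center, then $K=G$.
\end{proposition}

\begin{proof}
We show that every $s\in S_K$ is recurrent in $S_K$. By item 2) of Proposition \ref{loop}, a power of $a$ is interior to $S_K$. Let $\mathcal Z$ be the center of $K/N$, and apply Proposition \ref{semisimple} to the control semigroup induced on $(K/N)/\mathcal Z$. We obtain
\[
s'=za^k\in S_K\,s\,S_K,\qquad z\in K,\quad zN\in\mathcal Z.
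\]
Some power $\phi^p$ is inner on the semisimple group $K/N$, and so is trivial on $\mathcal Z$. Multiplying $s'$ on the right by a power of $a$, we may assume that $p$ divides $k$. We claim that
\begin{equation}\label{undo}
\text{there are } j\ge1 \text{ and } g\in\cR\cap K \text{ with } gN=z^{-j}N.
\end{equation}

If $\mathcal Z$ is finite, we can take $g=e$. Suppose instead that $G$ has almost connected parabolics. By item 3) of Proposition \ref{loop}, $\bar{\f p}\subset\bar{\f k}$. The complexification of $\bar{\f p}$ contains a Borel subalgebra of $\bar{\f g}_{\mathbb C}$. Adding $\bar{\f n}_{\mathbb C}$ to that Borel subalgebra gives a solvable subalgebra, because $\bar{\f n}$ is a solvable ideal of $\bar{\f k}$. By maximality, $\bar{\f n}\subset\bar{\f p}$. Since $zN$ is central,
\[
(\Ad z-1)\bar{\f p}\subset\bar{\f n}\subset\bar{\f p},
\]
so $z\in P$. Hence $z^{-j}\in P_0$ for some $j\ge1$. By item 3) of Lemma \ref{core}, the element $g=\phi^{pi}(z^{-j})$ satisfies (\ref{undo}) for large $i$.

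Choose $l$ with $ga^l\in S_K$. Then $(s')^jga^l$ lies in $S_KsS_K$ and in $Na^{jk+l}$. Write its $N$-component as $xy$ with $x\in N^-$ and $y\in N^{+,0}$, using (\ref{dec}). Lemmas \ref{basic} and \ref{core}, applied to $S_K$, show that this element is recurrent. So $s$ is recurrent, and item 4) of Proposition \ref{loop} applies.
\end{proof}

\subsection{Equivalence of the openness hypotheses}

\begin{theorem}\label{positive}
Let $G$ have almost connected parabolics. For every system (\ref{sys}) on $G$, with $U$ convex and $b$ continuous, the following are equivalent:
\begin{itemize}
\item[1)] $\cR$ is open;
\item[2)] $\cC$ is open;
\item[3)] $e\in\Int\cR_k$ for some $k$.
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{RC}), $e\in\Int\cR_k$ if and only if $e\in\Int\cC_k$. So 3) implies 1) and 2), on any group. If $\cR$ is open, then $K=G$ by Proposition \ref{full}, and 3) is item 2) of Proposition \ref{loop}. If $\cC$ is open, use the reversed system.
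\end{proof}

Under our standing assumptions on $U$ and $b$, the openness of $\cC$ can therefore be deleted from \cite[Theorems 23 and 33]{ACCS}. The condition on the form of $df_0$ can also be deleted from the first of them.

\begin{corollary}\label{solvable}
Let $G$ be solvable, and let $f_0$ be any automorphism such that all eigenvalues of $df_0$ have modulus one. Then (\ref{sys}) is controllable if, and only if, $\cR$ is open.
\end{corollary}

\begin{proof}
If $\cR$ is open, so is $\cC$. Lemma \ref{core}, applied to the system and to its reverse, gives $\cR=\cC=G$. The converse is clear.
\end{proof}

On an arbitrary group, the equivalence still holds under conditions on the system.

\begin{proposition}\label{anygroup}
Let $G$ be any connected Lie group, and suppose that $\cR$ is open. If $b$ is analytic on $\Int U$, or if $\f g^-=0$, then $e\in\Int\cR_k$ for some $k$, and $\cC$ is open.
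\end{proposition}

\begin{proof}
It suffices to show that $K=G$. The one-letter word $0$ is a loop, so $b$ takes values in $K$ near $0$. If $b$ is analytic, the form $db\,b^{-1}$ then takes values in $\f k$ on all of $\Int U$. With (F2) this gives $b(U)\subset K$, so $\cR\subset K$ and $K=G$.

Suppose now that $\f g^-=0$. Then $P_0=P^{+,0}\subset\cI$ and $\f p\subset\f k$. Lift the element $Y$ of Lemma \ref{triple} to $\f g$. For $t,k\ge0$, a computation with $2\times2$ matrices gives
\[
\phi^{-k}(\exp(-tY))\in\exp\Big(-\frac{t}{1+kt}\,Y\Big)P_0 .
\]
The computation remains valid in covering groups, by continuity along the flow of $X$. The right side lies in $\cR$ for large $k$, so $\exp(-tY)\in\cI$. By item 3) of Proposition \ref{loop}, $Y\in\f k$. Since $\f p$ and $Y$ generate $\f g$, we get $K=G$.
\end{proof}

\section{Openness on the remaining Lie groups}\label{sec4}

\subsection{Construction of the counterexamples}

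In this subsection $G$ does not have almost connected parabolics. Identify $\bar{\f g}$ with a Levi subalgebra of $\f g$; any choice will do. Fix a Cartan involution $\theta$ of this subalgebra, a maximal abelian subspace $\f a$ of its $(-1)$-eigenspace, and a system of positive restricted roots. Let $P$ now be the corresponding \emph{minimal} parabolic subgroup of $G$, and let $o$ be the base point of $G/P_0$.

Let $\beta$ be a simple root of multiplicity one. Choose a standard triple $(X_\beta,H_\beta,-\theta X_\beta)$ with $X_\beta$ in the root space of $\beta$, and put $J_\beta=X_\beta+\theta X_\beta$. Let $P_\beta\supset P$ be the parabolic subgroup attached to $\beta$. Then $P_\beta/P$ is a circle, parametrized by $\exp(tJ_\beta)P$ with $t\in\R/\pi\Z$. These circles are the closures of the one-dimensional Bruhat cells, and they generate $\pi_1(G/P)$ (see Wiggerman \cite{Wig}).

\begin{lemma}\label{root}
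For some such $\beta$, the map $t\mapsto\exp(tJ_\beta)o$ is injective on $\R$.
\end{lemma}

\begin{proof}
The covering $G/P_0\to G/P$ is connected. So its group $P/P_0$ is generated by the finitely many elements $\exp(\pi J_\beta)$. The center of $\bar G$ maps onto a central subgroup of finite index in $P/P_0$. By Schur's theorem, the commutator subgroup of $P/P_0$ is finite. Since $P/P_0$ is infinite, one of the generators has infinite order.
\end{proof}

Fix this root and write $J=J_\beta$. Let $\f v$ be the sum of the root spaces of the negative roots other than $-\beta$, with the Euclidean norm given by the Killing form and $\theta$. It is a nilpotent subalgebra, and $\f g=\f p_\beta\oplus\f v$. It is nonzero exactly when $\bar G$ has real rank at least two.

The map $(v,p)\mapsto\exp(v)p$ is an open embedding of $\f v\times P_\beta$ in $G$. By Lemma \ref{root}, the map
\[
(v,t)\longmapsto\exp(v)\exp(tJ)\,o
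\]
is therefore an open embedding of $\f v\times\R$ in $G/P_0$. We use it as a system of coordinates. The line $\ell=\{v=0\}$ is a connected component of $P_\beta/P_0$, so it is preserved by $\exp\f p_\beta$.

Fix $H$ in the open positive chamber of $\f a$, and put $\alpha=\exp H$ and $z=\exp(2\pi J)$. The element $z$ is central in $G$, since $\ad J$ is semisimple with eigenvalues in $i\Z$. In our coordinates,
\begin{equation}\label{coords}
\exp(sJ)(v,t)=(e^{s\ad J}v,\ t+s),\qquad \exp(rH)(v,t)=(e^{r\ad H}v,\ h_r(t)).
\end{equation}
Here $e^{s\ad J}$ is an isometry of $\f v$, and $e^{r\ad H}$ is a strict contraction of $\f v$ for $r>0$. The map $h_r$ is the increasing homeomorphism of $\R$ determined by $h_r(0)=0$ and $\tan h_r(t)=e^{-r\beta(H)}\tan t$. Define
\[
\Omega=\{(v,t):\ |v|\le1,\ t\ge-1\}.
\]
The element $z$ adds $2\pi$ to $t$. So $z\Omega\subset\Omega$ and $o\in\Omega\setminus z\Omega$.

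\begin{lemma}\label{valve}
There is a neighborhood $W$ of $e$ in $G$ such that every element
\[
c=\exp(sJ)\,w\,\exp(rH)\,\alpha,\qquad s,r\ge0,\quad w\in W,
\]
maps $\Omega$ into $\Omega$ and $z\Omega$ into $z\Omega$. If $s=2\pi$, it maps $\Omega$ into $z\Omega$.
\end{lemma}

\begin{proof}
By (\ref{coords}), $\exp(sJ)$ and $\exp(rH)$ map $\Omega$ into itself. Let $\Omega_1$ be the compact part of $\Omega$ where $t\le2\pi-1$, so that $\Omega=\bigcup_{j\ge0}z^j\Omega_1$. Since $h_1(-1)>-1$, the set $\alpha\Omega_1$ lies in the interior of $\Omega$. Choose $W$ with $W\alpha\Omega_1\subset\Omega$. All assertions follow because $z$ is central.
\end{proof}

To write down smooth inputs, fix a smooth nondecreasing function $\tau:\R\to[0,4]$ that equals $j$ near $j/4$, for $j=0,\dots,4$. Given points $p_0,\dots,p_4$ of a vector space, let $[p_0,\dots,p_4](t)$ be the value at $\tau(t)$ of the piecewise affine path that passes through $p_j$ at time $j$. This expression is smooth in $t$ and in the $p_j$, and it equals $p_0$ for $t$ near $0$.

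\begin{proposition}\label{ranktwo}
Suppose that $G$ does not have almost connected parabolics and that $\bar G$ has real rank at least two. Then there is a system (\ref{sys}) on $G$, with $f_0$ inner and $b$ of class $C^\infty$, for which $\cR$ is open and $e\notin\Int\cC$.
\end{proposition}

\begin{proof}
Let $\phi$ be conjugation by $\alpha$. Choose a closed ball $\mathbb B$ about $0$ in $\f p_\beta$ and a number $\delta>0$ such that $\exp Z\exp v\in W$ for $Z\in\mathbb B$, $v\in\f v$ and $|v|\le\delta$. Put $\delta'=\delta/\|\Ad(\alpha^{-1})|_{\f v}\|<\delta$. Choose $r_0>0$ so large that $\exp(r_0H)\alpha\,\Omega\subset\{|v|<\delta'\}$.

For $u$ in the closed unit ball of $\f v$, put $\omega=u/|u|$ and
\[
(s,v,r)=\big[(0,0,0),\ (2\pi,0,0),\ (2\pi,\delta'\omega,r_0),\ (0,\delta'\omega,r_0),\ (0,\delta\omega,r_0)\big](|u|).
\]
This is a smooth function of $u$ which vanishes near $0$. Let $U$ be the product of $\mathbb B$ with that unit ball, and set
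\[
b(Z,u)=\exp(sJ)\exp(Z)\exp(v)\exp(rH).
\]

\emph{The set $\cR$ is open.} For small $|t|$, the element $\exp(tH)$ lies in $b(U)$ and is fixed by $\phi$. Hence $\exp(\R H)\subset\cI$. For $\delta'\le|v|\le\delta$ we have $\exp(v)\exp(r_0H)\in b(U)$, so $\exp v\in\cR\,\cI\subset\cR$. By the choice of $\delta'$, the images of this shell under $\Ad(\alpha)^j$, $j\ge0$, cover $\{0<|v|\le\delta\}$. Since $\phi(\cR)\subset\cR$, we get $\exp v\in\cR$ whenever $|v|\le\delta$. So $\cR$ contains all products $\exp(Z)\phi(\exp v)$ with $Z\in\mathbb B$ and $|v|\le\delta$. They form a neighborhood of $e$.

\emph{The set $\cC$ is not a neighborhood of $e$.} The map $g\mapsto go$ sends trajectories to trajectories of $x\mapsto b\alpha x$ on $G/P_0$. By Lemma \ref{valve}, each of these maps sends $\Omega$ into $\Omega$ and $z\Omega$ into $z\Omega$. Moreover, every input is of one of three kinds.
\begin{itemize}
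\item If $v=0$, then $b\alpha$ maps $\ell$ onto $\ell$. So it maps $\Omega\setminus\ell$ into itself.
\item If $s=2\pi$, then $b\alpha$ maps $\Omega$ into $z\Omega$.
\item If $|v|\ge\delta'$ and $r=r_0$, then $b\alpha$ maps $\Omega$ into $\Omega\setminus\ell$. Indeed, $\exp v\exp v'\ne e$ when $|v'|<\delta'$, and $\exp(sJ)\exp Z$ preserves $\ell$.
\end{itemize}
Thus $(\Omega\setminus\ell)\cup z\Omega$ is forward invariant. It does not contain $o$, and it contains $\exp(v)o$ for $0<|v|\le1$. None of these elements $\exp v$ lies in $\cC$.
\end{proof}

\begin{proposition}\label{affine}
Suppose that $G$ does not have almost connected parabolics and that it has a contracting affine action. Then there is a system (\ref{sys}) on $G$, with $b$ of class $C^\infty$, for which $\cR$ is open and $e\notin\Int\cC$.
\end{proposition}

\begin{proof}
Let $\rho,V,\psi,A$ be as in Definition \ref{def}, and let $\f q$ be the isotropy algebra of $0\in V$. The infinitesimal translations form an abelian ideal of $d\rho(\f g)$, so they lie in its radical $d\rho(\f r)$. Hence $\f g=\f q+\f r$, and we may take our Levi subalgebra inside $\f q$. Then $\rho(\alpha)$ and $\rho(\exp sJ)$ are linear. The latter maps are periodic in $s$, so we may choose a Euclidean norm on $V$ that they preserve.

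Choose $n$ so large that $M=\rho(\alpha)A^n$ satisfies $\|M\|\le1/10$, and put $\phi(g)=\alpha\psi^n(g)\alpha^{-1}$. Then
\[
\phi(g)o=\alpha go,\qquad \rho(\phi(g))=M\rho(g)M^{-1}.
\]
Conjugation by $M$ contracts the infinitesimal translations, so they lie in $d\rho(\f r^-)$. Choose a linear map $\iota:V\to\f r^-$ such that $\rho(\exp\iota v)$ is the translation by $v$. Choose a closed ball $\mathbb B$ about $0$ in $\f q$ such that $\exp Z\in W$ and $\|\rho(\exp Z)\|\le1.01$ for $Z\in\mathbb B$. Define
\[
\Delta=\{v\in V:\ |v|\le8,\ |M^{-1}v|\ge10\}.
\]
For a unit vector $\omega$, put $\varrho=10/|M^{-1}\omega|\le1$. The set $\Delta$ meets the ray through $\omega$ in the segment from $\varrho\omega$ to $8\omega$. For $u$ in the closed unit ball of $V$, with $\omega=u/|u|$, and for $Z\in\mathbb B$, set
\begin{gather*}
(s,v)=\big[(0,0),\ (2\pi,0),\ (2\pi,\varrho\omega),\ (0,\varrho\omega),\ (0,8\omega)\big](|u|),\\
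b(Z,u)=\exp(sJ)\exp(Z)\exp(\iota v).
\end{gather*}

\emph{The set $\cR$ is open.} Suppose that $|y'|\le8\le|M^{-1}y'|$. Then $y'=v_1+Mv_2$ for some $v_1,v_2\in\Delta\cup\{0\}$. Indeed, this is clear if $y'\in\Delta$. Otherwise, let $\omega$ be the direction of $M^{-1}y'$, and take $v_2=-2\omega$ and $v_1=y'+2M\omega$. Then $10\le|M^{-1}v_1|<12$, so both vectors lie in $\Delta$.

Every $y$ with $0<|y|\le8$ has the form $M^jy'$ for such a $y'$: take the largest $j\geq 0$ with $|M^{-j}y|\le8$. The element
\[
g_y=\phi^j\big(\exp(\iota v_1)\,\phi(\exp\iota v_2)\big)
\]
lies in $\cR$, and $\rho(g_y)$ is the translation by $y$. As $y\to0$ we have $j\to\infty$. Since $\iota V\subset\f r^-$, it follows that $g_y\to e$. Put $g_0=e$.

For $h$ near $e$, define $y$ by $My=-\rho(h)^{-1}0$. Then $h\phi(g_y)^{-1}$ is near $e$ and fixes $0\in V$. So it lies in $\exp\mathbb B\subset b(U)$, and $h\in\cR$.

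\emph{The set $\cC$ is not a neighborhood of $e$.} The radical acts trivially on $G/P_0$. So the map $g\mapsto(go,\rho(g)0)$ sends trajectories to trajectories of
\[
(x,y)\longmapsto\big(\exp(sJ)\exp(Z)\,\alpha x,\ \ \rho(\exp(sJ)\exp Z)(v+My)\big).
\]
Every input has $s=2\pi$ or $v\in\Delta\cup\{0\}$. In the second case, $0<|y|\le9$ implies $0<|v+My|\le8.9$. Together with Lemma \ref{valve}, this shows that
\[
\big(\Omega\times\{0<|y|\le9\}\big)\ \cup\ \big(z\Omega\times V\big)
\]
is forward invariant. This set does not contain $(o,0)$. Hence $\exp(\iota y)\notin\cC$ for $0<|y|\le9$.
\end{proof}

\subsection{The classification}

It remains to show that, in real rank one, the affine action is necessary.

\begin{proposition}\label{rankone}
Suppose that $\bar G$ has real rank one, and that some system (\ref{sys}) on $G$ has $\cR$ open and $\cC$ not open. Then $G$ has a contracting affine action.
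\end{proposition}

\begin{proof}
The subgroup $K$ of Proposition \ref{loop} is proper, by item 2) of that proposition. By item 3), $\bar{\f k}$ is a parabolic subalgebra, so it is minimal or equal to $\bar{\f g}$. If it were minimal, the quotient of $K$ by its radical would be compact, and Proposition \ref{full} would give $K=G$. Hence $\f k+\f r=\f g$. Since $\f r^{+,0}\subset\f k$, all eigenvalues of $d\phi$ on $\f g/\f k$ have modulus $<1$.

\emph{An affine action of $\f g$.} Let $\f m\supset\f k$ be a maximal proper invariant subalgebra. Let $\f i$ be the largest ideal of $\f g$ contained in $\f m$, which is invariant, and put $\f l=\f m/\f i$. The image of $\f r$ in $\f g/\f i$ is nonzero. So $\f g/\f i$ has a minimal nonzero invariant abelian ideal $V$.

Since $\f l$ contains no nonzero ideal of $\f g/\f i$, maximality gives $\f g/\f i=V+\f l$. The centralizer of $V$ in $\f l$ is then an ideal of $\f g/\f i$, so it is zero. Thus $\f g/\f i=V\rtimes\f l$ with $\f l\subset\f{gl}(V)$. On this algebra $d\phi$ acts as conjugation by $A=d\phi|_V$. The eigenvalues of $A$ have modulus $<1$, because $V\cong\f g/\f m$. By minimality, no proper nonzero subspace of $V$ is preserved by both $\f l$ and $A$.

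\emph{The action descends to $G$.} By integration we obtain an affine action $\rho$ of the universal cover $\widetilde G$ on $V$, whose image contains all translations. An element of the central subgroup $\pi_1(G)$ commutes with this image. So it acts as the translation by a vector annihilated by $\f l$. If $\f l\ne0$, this vector is zero by irreducibility.

Suppose that $\f l=0$, so that $d\rho$ maps $\f g$ to the abelian algebra $V$ and vanishes on $\f k$. Let $T$ be a maximal compact torus of $G$. Since $\pi_1(T)\to\pi_1(G)$ is onto, it suffices to show that $d\rho(\f t)=0$.

Let $T_c\subset T$ be the largest central torus of $G$, which is invariant. The subgroup $T_c^{+,0}$ is dense in $T_c$, because an automorphism of the quotient torus $T_c/\overline{T_c^{+,0}}$ has determinant $\pm1$. As $\cR$ is a neighborhood of $e$, Lemma \ref{core} gives $T_c\subset\cR\,T_c^{+,0}\subset\cR$. Hence $T_c\subset\cI$, so $\f t_c\subset\f k$ and $d\rho(\f t_c)=0$.

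Maximal tori are conjugate, so the composite $\phi'$ of $\phi$ with some inner automorphism preserves $T$. We still have $d\rho\circ d\phi'=A\circ d\rho$. The map $\phi'$ permutes the weights of $\f t$ on $\f g_{\mathbb C}$, whose common kernel is $\f t_c$. So it has finite order on $\f t/\f t_c$. Then $A$ has finite order on $d\rho(\f t)$, which forces $d\rho(\f t)=0$.

\emph{The automorphism.} The sum of the irreducible $\f l$-submodules of $V$ is preserved by $A$, so it equals $V$. Therefore $\f l=[\f l,\f l]\oplus\f z$, where $[\f l,\f l]$ is semisimple and the center $\f z$ acts semisimply on $V$. The map $A$ permutes the weights of $\f z$. So we can choose $p\ge1$ such that $A^p$ centralizes $\f z$ and $\phi^p$ is inner on $\bar G$.

A Levi subalgebra of $\f m$ maps onto $\bar{\f g}$. Hence $\phi^p$ acts on $\bar G$ as conjugation by an element $g$ of the corresponding connected subgroup. The map $\rho(g)$ is linear, has determinant one, and centralizes $\f z$. Put
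\[
\psi(x)=g^{-1}\phi^p(x)g,\qquad A_1=\rho(g)^{-1}A^p .
\]
Then $\psi$ induces the identity on $\bar G$, and $\rho(\psi(x))=A_1\rho(x)A_1^{-1}$. It follows that $A_1$ centralizes $[\f l,\f l]$ as well as $\f z$. Also $|\det A_1|<1$. So the generalized eigenspaces of $A_1$ for the eigenvalues of modulus $\ge1$ span a proper $\f l$-submodule $V'$. The induced action on $V/V'$ is a contracting affine action.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For a connected Lie group $G$ with radical $R$, the following are equivalent.
\begin{itemize}
\item[1)] For some system (\ref{sys}) on $G$, with $U$ convex and $b$ continuous, exactly one of the sets $\cR$ and $\cC$ is open.
\item[2)] For some system (\ref{sys}) on $G$, with $U$ convex and $b$ of class $C^\infty$, the set $\cR$ is open, $e\notin\Int\cC$, and $e\notin\Int\cR_k$ for every $k$.
\item[3)] The minimal parabolic subgroups of $G/R$ have infinitely many components. In addition, $G/R$ has real rank at least two, or $G$ has a contracting affine action.
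\end{itemize}
\end{theorem}

\begin{proof}
Assume 1). Reversing the system if necessary, we may suppose that $\cR$ is open. By Theorem \ref{positive}, $G$ does not have almost connected parabolics. In particular $G/R$ is not compact. If its real rank is one, Proposition \ref{rankone} applies. So 3) holds.

Assume 3). Propositions \ref{ranktwo} and \ref{affine} give a smooth system with $\cR$ open and $e\notin\Int\cC$. By (\ref{RC}), $e\notin\Int\cR_k$ for every $k$. So 2) holds, and 2) clearly implies 1).
\end{proof}

\begin{example}
The equivalent conditions of Theorem \ref{main} hold for $G\times\R$ exactly when $G$ does not have almost connected parabolics. On $\SLt\times\R$, the construction of Proposition \ref{affine} gives
\[
f_0(g,y)=(\alpha g\alpha^{-1},\ y/10),\qquad b(Z,u)=\big(\exp(s(u)J)\exp Z,\ v(u)\big).
\]
Here $Z$ lies in a small ball of $\f{sl}(2,\R)$ and $u\in[-1,1]$. The function $s$ is even, $v$ is odd, and for $u\ge0$ the pair $(s,v)$ runs smoothly along the polygon with vertices $(0,0)$, $(2\pi,0)$, $(2\pi,1)$, $(0,1)$, $(0,8)$. The map $df_0$ is the exponential of a derivation, so it has the form required in \cite{ACCS}. The set $\cR$ is open, yet no point $(e,y)$ with $0<|y|\le9$ can be steered to the identity.

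The dimension four is minimal. In lower dimensions the only group without almost connected parabolics is $\SLt$, which has real rank one and trivial radical. Theorem \ref{main} also gives counterexamples on $\widetilde{\mathrm{Sp}}(2n,\R)$ for $n\ge2$. It shows that there are none on $\SLt\times\mathbb T^n$, whose radical is compact.
\end{example}

\begin{remark}
The definition in \cite{ACCS} allows a disconnected control range. Theorem \ref{positive} then fails already on $\R$. Take $f_0(y)=y/10$ and $U=[-8,-1]\cup[-\frac12,\frac12]\cup[1,8]$, with $b=0$ on the middle interval and $b(u)=u$ elsewhere. The argument of Proposition \ref{affine} gives $[-8,8]\subset\cR$ and $\cC\cap[-9,9]=\{0\}$.
\end{remark}

Finally, the one hypothesis left in Corollary \ref{solvable} cannot be weakened to accessibility. This is shown by the Heisenberg system of \cite[Example 35]{ACCS}, which is stated there to be controllable.

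\begin{example}
On the Heisenberg group, in the coordinates of \cite{ACCS}, consider
\[
f_u(x)=\Big(x_1+x_2+\frac{x_2^2}{2}+ux_2+ux_3-\frac u2-\frac{u^2}{3},\ \ x_2+u,\ \ x_2+x_3-\frac u2\Big).
\]
The map $df_0$ is unipotent. The vectors $b'(0)$ and $df_0\,b'(0)$ project to $(1,-\frac12)$ and $(1,\frac12)$ in the $(x_2,x_3)$-plane. So they generate the Lie algebra, and the system is accessible by \cite[Theorem 3.17]{CSV}. However, the function $\eta(x)=x_1-x_3-x_2x_3-x_2^2/4$ satisfies
\[
\eta(f_u(x))-\eta(x)=-\frac{x_2^2}{2}-\frac{u^2}{12}\le0 .
\]
Hence $\cR\subset\{\eta\le0\}$ and $\cC\subset\{\eta\ge0\}$. Neither set is open, and the system is not controllable.
\end{example}

\end{document}
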